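# A Short Convergence Proof for Iterative Methods Solving Systems of Variational Inequalities in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the strong convergence theorems of Kassay, Reich and Sabach for variational inequalities governed by Bregman inverse strongly monotone mappings with a common feasible zero. Computational errors tending to zero are allowed. The underlying convex function is only required to be real-valued, and uniformly Fréchet differentiable and totally convex on bounded sets. The argument also covers solvable systems with monotone hemicontinuous mappings. For pseudomonotone mappings we give a counterexample to the original statement and prove it under an additional quasi-nonexpansivity assumption.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 49J40.

*Key words and phrases.* Bregman distance, Bregman inverse strongly monotone mapping, hybrid projection method, total convexity, variational inequality.

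## 1. Introduction

Let $K_i$, $i\in I$, be closed and convex subsets of a real reflexive Banach space $X$, and let $A_i$ be an $X^*$-valued mapping defined at least on $K_i$. The associated system of variational inequalities asks for a point of

$$
V:=\bigcap_{i\in I}VI(K_i,A_i),\qquad VI(K_i,A_i):=\{v\in K_i:\langle A_iv,u-v\rangle\ge 0\ \ \forall u\in K_i\}. \tag{1.1}
$$

For finite $I$, Kassay, Reich and Sabach [11] approximate such a point by projection methods built on the Bregman distance $D_f$ of a convex function $f$. Their main results, Theorems 1 and 2 of [11], treat Bregman inverse strongly monotone (BISM) mappings with a common zero in $\bigcap_iK_i$. The proofs rest on four lemmata and twelve propositions, nine of which are imported from other sources.

Our purpose is to prove both theorems at once from one proposition and two lemmata, using nothing beyond textbook facts on convexity and weak compactness. The resulting Theorem 1 is also more general: $I$ may be infinite, and the gradient of the conjugate $f^*$ need not be bounded on bounded sets.

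The methods descend from that of Haugazeau [9], and we keep the usual induction and telescoping sum. The closest abstract treatments are those of Bauschke and Combettes [2] and of Combettes and Nguyen [7, Proposition 2.5]. They use exact data and smaller half-spaces, so they do not cover the algorithms of [11], which follow [14]. Three parts of the existing arguments turn out to be unnecessary.

* *The a priori bound on the auxiliary iterates.* This is normally obtained from the coercivity of $D_f$ in its second variable; see [11, Lemma 2] and, for shrinking projection methods, [1, Lemma 3.5] and [16, assumption (G5)]. Proposition 1(i) below removes this step, together with the hypothesis on $f^*$.
* *The theory of Bregman nonexpansive operators.* Asymptotic fixed points and the composition theorem for strongly nonexpansive operators are not needed. We pass to the limit directly in the inequality which defines a BISM mapping.
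* *The construction of the limit in advance.* The customary proof shows that $V$ is closed and convex, projects onto it, and applies a lemma of Kadec–Klee type [11, Proposition 7]. Here one inequality turns weak subsequential limits into strong ones, and the existence of the projection follows.

Section 2 contains the preliminaries and Section 3 completes the proof of the main result. Sections 4 and 5 apply the same two lemmata to pseudomonotone and to monotone hemicontinuous mappings. In particular, Section 4 shows that [11, Theorem 3] needs a further hypothesis. Section 6 presents a case which is not covered by [11].

## 2. Preliminaries

**2.1. Facts about the Bregman distance.** Throughout, $f:X\to\mathbb R$ is convex and Fréchet differentiable, and

$$
D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
$$

We always assume that $f$ is *uniformly Fréchet differentiable* and *totally convex on bounded sets*. This means that, for every nonempty bounded set $E\subset X$,

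$$
\rho_f(E,t):=\sup\{D_f(y,x):x\in E,\ \|y-x\|\le t\}=o(t)\quad\text{as }t\to0^+, \tag{F1}
$$

$$
v_f(E,t):=\inf\{D_f(y,x):x\in E,\ \|y-x\|=t\}>0\quad\text{for all }t>0. \tag{F2}
$$

These assumptions are among the hypotheses of each theorem of [11].

Expanding the definition of $D_f$ gives the three point identity

$$
D_f(u,z)=D_f(u,y)+D_f(y,z)+\langle\nabla f(z)-\nabla f(y),y-u\rangle . \tag{2.1}
$$

For $u=z$ it reads

$$
\langle\nabla f(z)-\nabla f(y),z-y\rangle=D_f(z,y)+D_f(y,z), \tag{2.2}
$$

so $\nabla f$ is strictly monotone by (F2). Hence $D_f(\cdot,z)$ is strictly convex. Its sublevel sets are bounded, because convexity gives $D_f(x,z)\ge v_f(\{z\},1)\|x-z\|$ whenever $\|x-z\|\ge1$.

If $D_f(\cdot,z)$ has exactly one minimizer on a set $C$, we call it the *Bregman projection* $\operatorname{proj}^f_C(z)$. By reflexivity, this is the case when $C$ is nonempty, closed and convex. The projection is then the point $y\in C$ characterized by the first order condition

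$$
\langle\nabla f(z)-\nabla f(y),y-u\rangle\ge0\qquad\forall u\in C. \tag{2.3}
$$

We write $a_n\sim b_n$ if both sequences are bounded and $\|a_n-b_n\|\to0$. This is an equivalence relation on bounded sequences.

**PROPOSITION 1.** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $X$.*

(i) *If $D_f(a_n,b_n)\to0$ and either one of the sequences is bounded, then $a_n\sim b_n$.*

(ii) *If $a_n\sim b_n$, then $D_f(a_n,b_n)\to0$ and $\|\nabla f(a_n)-\nabla f(b_n)\|_*\to0$.*

PROOF. (i) If $c$ lies strictly between $a$ and $b$, then $c-a$ is a positive multiple of $b-c$. So (2.1) and the monotonicity of $\nabla f$ give

$$
D_f(a,b)\ge D_f(a,c)+D_f(c,b). \tag{2.4}
$$

Fix $t>0$ and let $E$ be the closed $t$-neighborhood of the bounded sequence. If $\|a_n-b_n\|>t$, choose $c\in[a_n,b_n]$ at distance $t$ from the endpoint belonging to that sequence. One of $D_f(a_n,c)$ and $D_f(c,b_n)$ is then at least $v_f(E,t)$. Thus $D_f(a_n,b_n)\ge v_f(E,t)>0$, which can happen for only finitely many $n$.

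(ii) Put $E=\{b_n:n\ge0\}$ and $t_n=\|a_n-b_n\|$. Then $D_f(a_n,b_n)\le\rho_f(E,t_n)\to0$. For $\|h\|=t_n$, identity (2.1) yields

$$
\langle\nabla f(a_n)-\nabla f(b_n),h\rangle\le D_f(a_n+h,b_n)\le\rho_f(E,2t_n).
$$

Hence $\|\nabla f(a_n)-\nabla f(b_n)\|_*\le\rho_f(E,2t_n)/t_n$ whenever $t_n\neq0$, and (F1) applies. $\square$

**REMARK 1.** Inequality (2.4), and the idea of using it to shorten a segment, come from the finite-dimensional work of Solodov and Svaiter [15], where one of the sequences is convergent. For the squared norm of a smooth and uniformly convex space, part (i) appears in [10]. The version used in [11] requires the *second* sequence to be bounded. Part (ii) is known; see [13].

**2.2. Facts about BISM mappings.** Suppose that $A:\operatorname{dom}A\subset X\to X^*$ satisfies the range condition

$$
\operatorname{ran}(\nabla f-A)\subset\operatorname{ran}\nabla f. \tag{2.5}
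$$

Its *anti-resolvent* is $A^f:=(\nabla f)^{-1}\circ(\nabla f-A)$; for Legendre $f$, as in [11], one has $(\nabla f)^{-1}=\nabla f^*$. Since $Av=\nabla f(v)-\nabla f(A^fv)$, the strict monotonicity of $\nabla f$ shows that

$$
\langle Av,A^fv-v\rangle\ge0\quad\Longrightarrow\quad Av=0. \tag{2.6}
$$

Following [6, 11], we call $A$ a *BISM mapping* if it satisfies (2.5) and

$$
\langle Az-Av,A^fz-A^fv\rangle\ge0\qquad\forall z,v\in\operatorname{dom}A. \tag{2.7}
$$

If $u$ is a zero of such a mapping, then $A^fu=u$. So (2.7), followed by (2.1), gives

$$
\langle Az,A^fz-u\rangle\ge0\quad\text{and}\quad D_f(u,A^fz)\le D_f(u,z)\qquad\forall z\in\operatorname{dom}A. \tag{2.8}
$$

## 3. Solving Systems Governed by BISM Mappings

From now on $I$ is any nonempty index set, the sets $K_i$ are closed and convex, $K:=\bigcap_iK_i$, and $V$ is given by (1.1). The open $\varepsilon$-neighborhood of $K_i$ is denoted by $B(K_i,\varepsilon)$.

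Given a set $\Omega\subset X$, operators $T_n^i$ and errors $e_n^i\in X$, consider the algorithm

$$
\begin{cases}
x_0\in\Omega,\\
z_n^i=x_n+e_n^i,\qquad y_n^i=T_n^iz_n^i,\\
C_n=\{u\in\Omega: D_f(u,y_n^i)\le D_f(u,z_n^i)\ \ \forall i\in I\},\\
Q_n=\{u\in\Omega:\langle\nabla f(x_0)-\nabla f(x_n),x_n-u\rangle\ge0\},\\
x_{n+1}=\operatorname{proj}^f_{C_n\cap Q_n}(x_0),\qquad n=0,1,2,\dots
\end{cases} \tag{3.1}
$$

With $\Omega=K$, the choices $T_n^i=A_i^f$ and $T_n^i=\operatorname{proj}^f_{K_i}\circ A_i^f$ give Algorithms (3.1) and (3.2) of [11], respectively. Both lemmata below assume the following condition.

**CONDITION 1.** The set $\Omega$ is closed and convex, and $S$ is a nonempty subset of $\Omega$. For each $i$ we have $e_n^i\to0$. Each $T_n^i$ is defined on $\Omega+e_n^i$ and satisfies $D_f(u,T_n^iz)\le D_f(u,z)$ for all $u\in S$ and $z\in\Omega+e_n^i$.

**LEMMA 1.** *Algorithm (3.1) is well defined, $S\subset Q_n$ for all $n$, and $x_n\sim z_n^i\sim y_n^i$ for each $i$.*

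PROOF. The function $D_f(\cdot,y)-D_f(\cdot,z)$ is affine and continuous, so $C_n\cap Q_n$ is closed and convex. We have $S\subset\Omega=Q_0$. If $x_n\in\Omega$ is defined and $S\subset Q_n$, then $S\subset C_n\cap Q_n$ by Condition 1. Hence $x_{n+1}\in\Omega$ is defined, and $S\subset Q_{n+1}$ by (2.3).

By (2.1) and the definition of $Q_n$,

$$
D_f(u,x_n)+D_f(x_n,x_0)\le D_f(u,x_0)\qquad\forall u\in Q_n. \tag{3.2}
$$

Taking $u\in S$ shows that $\{D_f(x_n,x_0)\}$, and therefore $\{x_n\}$, is bounded. Taking $u=x_{n+1}$ and summing gives $\sum_nD_f(x_{n+1},x_n)<\infty$. Thus $x_{n+1}\sim x_n\sim z_n^i$ by Proposition 1(i). Since $x_{n+1}\in C_n$, Proposition 1(ii) gives

$$
D_f(x_{n+1},y_n^i)\le D_f(x_{n+1},z_n^i)\to0.
$$

As $\{x_{n+1}\}$ is bounded, Proposition 1(i) yields $x_{n+1}\sim y_n^i$. $\square$

The estimate in the next proof is modelled on Browder's argument for approximating curves [5].

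**LEMMA 2.** *If all weak subsequential limits of $\{x_n\}$ lie in $S$, then $\operatorname{proj}^f_S(x_0)$ exists and is the strong limit of $\{x_n\}$.*

PROOF. Let $x_{n_k}\rightharpoonup v$. Then $v\in S\subset Q_n$ for all $n$, so (2.2) and the definition of $Q_n$ give

$$
D_f(x_n,v)\le\langle\nabla f(x_n)-\nabla f(v),x_n-v\rangle\le\langle\nabla f(x_0)-\nabla f(v),x_n-v\rangle .
$$

The right-hand side tends to zero along $\{n_k\}$, so $x_{n_k}\to v$ strongly by Proposition 1(i). Since $f$ and $\nabla f$ are continuous, (3.2) yields

$$
D_f(u,v)+D_f(v,x_0)\le D_f(u,x_0)\qquad\forall u\in S.
$$

Thus $v$ is the unique minimizer of $D_f(\cdot,x_0)$ on $S$. Every subsequence of the bounded sequence $\{x_n\}$ has a weakly convergent subsequence, so the whole sequence converges strongly to this minimizer. $\square$

We can now prove the main result, which contains Theorems 1 and 2 of [11].

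**THEOREM 1.** *Let $f$ satisfy (F1) and (F2), and let $\varepsilon>0$. Let $A_i$, $i\in I$, be BISM mappings with $B(K_i,\varepsilon)\subset\operatorname{dom}A_i$ and*

$$
Z:=\bigcap_{i\in I}\big(A_i^{-1}(0)\cap K_i\big)\neq\emptyset .
$$

*For each $i$, suppose that $\|e_n^i\|<\varepsilon$ and $e_n^i\to0$, and let $T^i$ be either $A_i^f$ or $\operatorname{proj}^f_{K_i}\circ A_i^f$. Then $V=Z$ and, for every $x_0\in K$, Algorithm (3.1) with $\Omega=K$ and $T_n^i=T^i$ is well defined and converges strongly to $\operatorname{proj}^f_V(x_0)$.*

PROOF. Let $u\in Z$. Clearly $Z\subset V$. If $v\in V$, then $\langle A_iv,u-v\rangle\ge0$, while $\langle A_iv,A_i^fv-u\rangle\ge0$ by (2.8). Adding these inequalities and using (2.6), we get $A_iv=0$. Hence $V=Z$.

Fix $i$ and omit it from $A_i$, $T^i$, $y_n^i$ and $z_n^i$. In both cases $T=\operatorname{proj}^f_L\circ A^f$, where $L$ is $X$ or $K_i$. Since $u\in L$, it follows from (2.3), (2.1) and (2.8) that

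$$
D_f(u,Tz)+D_f(Tz,A^fz)\le D_f(u,A^fz)\le D_f(u,z)\qquad\forall z\in\operatorname{dom}A. \tag{3.3}
$$

As $u$ and $i$ are arbitrary, Condition 1 holds with $S=Z$, and Lemma 1 applies. Put $w_n=A^fz_n$. By (3.3), (2.1) and Proposition 1(ii),

$$
D_f(y_n,w_n)\le D_f(u,z_n)-D_f(u,y_n)=D_f(y_n,z_n)+\langle\nabla f(z_n)-\nabla f(y_n),y_n-u\rangle\to0 .
$$

Proposition 1 now gives $w_n\sim y_n\sim z_n\sim x_n$, and then $Az_n=\nabla f(z_n)-\nabla f(w_n)\to0$ in norm.

Let $x_{n_k}\rightharpoonup v$. Then $v\in K$ and $w_{n_k}\rightharpoonup v$. Passing to the limit along $\{n_k\}$ in the BISM inequality

$$
\langle Az_n-Av,w_n-A^fv\rangle\ge0,
$$

we obtain $\langle Av,A^fv-v\rangle\ge0$. So $Av=0$ by (2.6). This holds for every $i$. Hence $v\in Z$, and Lemma 2 completes the proof. $\square$

## 4. Solving Systems Governed by Pseudomonotone Mappings

A mapping $A$ is *pseudomonotone* in the sense of Brezis [3] if, whenever $a_n\rightharpoonup v$ in $\operatorname{dom}A$ and $\limsup_n\langle Aa_n,a_n-v\rangle\le0$, we have

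$$
\langle Av,v-u\rangle\le\liminf_n\langle Aa_n,a_n-u\rangle\qquad\forall u\in\operatorname{dom}A.
$$

Theorem 3 of [11] asserts the convergence of (3.1), with $\Omega=K$ and $T_n^i=\operatorname{proj}^f_{K_i}\circ A_i^f$, for pseudomonotone mappings which are bounded on bounded sets. It assumes that $V\neq\emptyset$ and that each $A_i^f$ is *Bregman strongly nonexpansive* (BSNE).

To recall this notion, let $\widehat F(T)$ be the set of weak limits of sequences $\{a_n\}$ with $a_n-Ta_n\to0$. The operator $T$ is BSNE if $\widehat F(T)\ne\emptyset$ and, for each $p\in\widehat F(T)$:

* $D_f(p,Tx)\le D_f(p,x)$ for all $x$;
* $D_f(Ta_n,a_n)\to0$ whenever $\{a_n\}$ is bounded and $D_f(p,a_n)-D_f(p,Ta_n)\to0$.

These assumptions do not ensure that the algorithm is well defined.

**EXAMPLE 1.** Let $X$ be the Euclidean plane and $f=\frac12\|\cdot\|^2$. Take a single index, zero errors, and

$$
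K=\mathbb R\times\{6\},\qquad T(s,t)=\Big(-\frac{st}{1+s^2},\,0\Big),\qquad Ax=x-Tx .
$$

The mapping $A$ is continuous on $\mathbb R^2$, hence pseudomonotone and bounded on bounded sets. Since $\|Tx\|\le\frac12\|x\|$, we have $\widehat F(T)=\{0\}$ and $D_f(0,x)-D_f(0,Tx)\ge\frac38\|x\|^2$. Therefore $A^f=T$ is BSNE. A point $(s,6)$ lies in $V$ exactly when $s+6s/(1+s^2)=0$, so $V=\{(0,6)\}$. Thus all the hypotheses of [11, Theorem 3] hold.

Identify $(s,6)$ with $s$ and start from $x_0=1$. Then $y_0=-3$, $C_0=(-\infty,-1]$ and $x_1=-1$. Next, $y_1=3$, $C_1=[1,\infty)$ and $Q_1=(-\infty,-1]$. So $C_1\cap Q_1=\emptyset$, and $x_2$ does not exist.

The proof in [11] derives inequality (4.1) below from a composition theorem which requires $\operatorname{proj}^f_{K_i}$ and $A_i^f$ to have a common fixed point. In Example 1 they have none. We therefore assume (4.1) in place of the BSNE property. The passage to the limit is then the same as in [11].

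**THEOREM 2.** *Let $f$ satisfy (F1) and (F2), and let $\varepsilon>0$. Let each $A_i$ be pseudomonotone, satisfy (2.5), and be bounded on bounded subsets of $B(K_i,\varepsilon)\subset\operatorname{dom}A_i$. Put $T^i=\operatorname{proj}^f_{K_i}\circ A_i^f$. Suppose that $V\ne\emptyset$ and that, for each $i$, we have $\|e_n^i\|<\varepsilon$, $e_n^i\to0$ and*

$$
D_f(u,T^iz)\le D_f(u,z)\qquad\forall u\in V,\ z\in B(K_i,\varepsilon). \tag{4.1}
$$

*Then, for every $x_0\in K$, Algorithm (3.1) with $\Omega=K$ and $T_n^i=T^i$ is well defined and converges strongly to $\operatorname{proj}^f_V(x_0)$.*

PROOF. Condition 1 holds with $S=V$. Fix $i$ and omit it as before. For $u\in K_i$, inequality (2.3) gives $\langle\nabla f(z_n)-Az_n-\nabla f(y_n),y_n-u\rangle\ge0$, that is,

$$
\langle Az_n,z_n-u\rangle\le\langle Az_n,z_n-y_n\rangle+\langle\nabla f(z_n)-\nabla f(y_n),y_n-u\rangle .
$$

The right-hand side tends to zero by Lemma 1, Proposition 1(ii) and the boundedness of $\{Az_n\}$.

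If $x_{n_k}\rightharpoonup v$, then $v\in K$ and $z_{n_k}\rightharpoonup v$. The choice $u=v$ shows that pseudomonotonicity applies to $\{z_{n_k}\}$. It yields $\langle Av,v-u\rangle\le0$ for all $u\in K_i$. Hence $v\in V$, and Lemma 2 applies. $\square$

**REMARK 2.** The hypotheses of [11, Theorem 3] do imply (4.1) if each $A_i$ has a zero in $K_i$. Indeed, the BSNE property gives (3.3) for every such zero $u$. If $v\in V$, then $T^iv=v$ by (2.3), so (3.3) with $z=v$ forces $A_i^fv=v$. Thus $v$ is itself a zero of $A_i$ in $K_i$, and (3.3) yields (4.1).

## 5. Solving Systems Governed by Hemicontinuous Mappings

Let $C$ be a nonempty, closed and convex set. A mapping $A:C\to X^*$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. It is *hemicontinuous* if its restriction to each segment in $C$ is continuous into the weak topology of $X^*$.

To construct resolvents we use the classical theorem of Browder [4] and Hartman and Stampacchia [8]: *if $A$ is monotone and hemicontinuous and $C$ is also bounded, then $VI(C,A)\neq\emptyset$.*

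**PROPOSITION 2.** *Let $A:C\to X^*$ be monotone and hemicontinuous, with $VI(C,A)\ne\emptyset$. For $z\in X$ and $\lambda>0$, put $M:=\lambda A+\nabla f-\nabla f(z)$. Then $VI(C,M)$ consists of a single point $y=:R_{\lambda A}z$, and*

$$
\lambda\langle Au,y-u\rangle\le\langle\nabla f(z)-\nabla f(y),y-u\rangle\qquad\forall u\in C, \tag{5.1}
$$

$$
D_f(p,y)+D_f(y,z)\le D_f(p,z)\qquad\forall p\in VI(C,A). \tag{5.2}
$$

PROOF. For $y,u\in C$, the inequality $\langle My,u-y\rangle\ge0$ implies the one in (5.1), because $A$ is monotone. If $u=p\in VI(C,A)$, then the left-hand side of (5.1) is nonnegative, and (2.1) gives the inequality in (5.2).

It remains to show existence and uniqueness. Fix $p\in VI(C,A)$. The set $C'=\{u\in C:D_f(u,z)\le D_f(p,z)+1\}$ is bounded, closed and convex, and contains $p$. So there exists $y\in VI(C',M)$. By the first paragraph, $D_f(y,z)\le D_f(p,z)$. Hence, for each $u\in C$, the point $y+t(u-y)$ lies in $C'$ for small $t>0$. Therefore $y\in VI(C,M)$. Uniqueness follows from the strict monotonicity of $M$. $\square$

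The operator $R_{\lambda A}$ is the generalized resolvent of [11]. If $N_C$ denotes the normal cone of $C$, then $y\in VI(C,M)$ means that $\nabla f(z)\in\nabla f(y)+\lambda(A+N_C)y$. So $R_{\lambda A}$ is also the resolvent of $\lambda(A+N_C)$. The cases $\Omega=X$ and $\Omega=K$ of the next result therefore contain Theorems 4 and 5 of [11], respectively.

**THEOREM 3.** *Let $f$ satisfy (F1) and (F2). Let $A_i:K_i\to X^*$, $i\in I$, be monotone and hemicontinuous, with $V\ne\emptyset$. For each $i$, suppose that $\lambda_n^i>0$, $\liminf_n\lambda_n^i>0$ and $e_n^i\to0$. Let $\Omega$ be $X$ or $K$. Then, for every $x_0\in\Omega$, Algorithm (3.1) with $T_n^i=R_{\lambda_n^iA_i}$ is well defined and converges strongly to $\operatorname{proj}^f_V(x_0)$.*

PROOF. By (5.2), Condition 1 holds with $S=V$. Let $x_{n_k}\rightharpoonup v$ and fix $i$. Lemma 1 gives $y_{n_k}^i\rightharpoonup v$, so $v\in K_i$. Apply (5.1) with $z=z_{n_k}^i$, divide by $\lambda_{n_k}^i$ and use Proposition 1(ii). In the limit,

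$$
\langle A_iu,u-v\rangle\ge0\qquad\forall u\in K_i .
$$

Following Minty [12], replace $u$ by $v+t(u-v)$, divide by $t$ and let $t\to0^+$. Hemicontinuity gives $\langle A_iv,u-v\rangle\ge0$. Hence $v\in V$, and Lemma 2 applies. $\square$

## 6. A Particular Case

The assumptions on $f$ used here are strictly weaker than those of [11]. Let $X$ be a nonzero Hilbert space and $f(x)=\sqrt{1+\|x\|^2}$. Then

$$
f(x)^{-3}\|h\|^2\le\langle\nabla^2f(x)h,h\rangle\le\|h\|^2,
$$

so (F1) and (F2) hold. However, $\nabla f^*(\xi)=\xi/\sqrt{1-\|\xi\|^2}$ is unbounded on the open unit ball. Moreover, $D_f(0,x)=1-1/f(x)<1$ for every $x$, so a bound on $D_f(0,y_n)$ gives no bound on $y_n$.

Theorem 1 nevertheless applies to this function. For instance, for any nonempty, closed and convex set $C$, the mapping $A=\nabla f-\nabla f\circ\operatorname{proj}^f_C$ has zero set $C$ and anti-resolvent $\operatorname{proj}^f_C$. Adding two instances of (2.3) shows that it is BISM.
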